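# Anonymity without Symmetry: Worst-Case Gaps between Randomized and Deterministic Network Publication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard defenses against arbitrary structural attacks, namely $k$-isomorphism, $k$-automorphism and $k$-symmetry, edit a network until it is symmetric. We ask whether every network that can be anonymized cheaply is close to a symmetric one. The adversary knows the whole network and the anonymizer, but none of its random choices, and tries to locate an individual in a single release. The answer is no, with the largest possible gap. We construct $n$-vertex graphs that become $k$-anonymous, for any $k\le n/5$, when at most $k-1$ edges are moved at random. Yet every deterministic release within $cn^2$ edits, for an absolute constant $c>0$, lets the adversary identify 90% of the individuals with certainty. We then determine the worst case for every degree bound $\Delta\ge6$ when $k=2$. Among graphs with at most $m$ edges that can be made 2-anonymous with $d\ge1$ expected edits, the largest cost of 2-symmetry is $\Theta\big(m/\max\{1,\log_\Delta((\log m)/d)\}\big)$.

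## Categories and Subject Descriptors

H.2.8 [**Database management**]: Database Applications; G.2.2 [**Discrete mathematics**]: Graph Theory

## General Terms

Theory, Security

## Keywords

network anonymization, structural attack, randomization, approximate automorphism, edit distance

## 1. INTRODUCTION

Removing the names from a social network does not hide its members, because the surrounding structure can identify a vertex [2]. Against an adversary with unrestricted structural knowledge, the accepted remedy is symmetry. The $k$-automorphism model of Zou, Chen and Özsu [17], the $k$-symmetry model of Wu et al. [15], and the $k$-isomorphism model of Cheng, Fu and Liu [5] all modify the graph until every vertex has $k-1$ exact structural copies.

This remedy looks unavoidable, since a vertex fixed by all automorphisms can be recognized by anyone who knows the graph. Cheng, Fu and Liu accordingly ask which condition is both sufficient and necessary for protection, and they attribute the low cost seen in their experiments to symmetry already present in the data. The argument, however, assumes that the adversary knows the *edited* graph. If the edits are random, the adversary knows only the original.

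We study whether this distinction matters. It could be that every cheap randomized anonymizer can be rounded to a cheap symmetric release, in which case the three models would lose little. We show that such rounding can fail completely, and we determine how its failure depends on the maximum degree.

### 1.1 Adversary knowledge

In [5] the adversary may hold any connected subgraph around the target. Our adversary holds the entire original graph, with all names, and knows the anonymization procedure. It has unlimited computing power. It sees one release, and has no further information about the pseudonyms or the other random choices of the publisher.

### 1.2 Targets of Protection

We protect what [5] calls NodeInfo, the sensitive record carried by a vertex. As there, we assume that the content of a record does not identify its owner. Each record stays on its owner's vertex, so that records and links can be analyzed together. The adversary wins by locating the vertex of a chosen individual.

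The other target of [5], LinkInfo, is already known to our adversary. The necessity theorem of [5] concerns that target, and our results do not contradict it.

### 1.3 Related Work

Hay et al. [8] measured the anonymity given by random edge perturbation through posterior probabilities, and found the required noise destructive. Ying et al. [16] found deterministic degree anonymization preferable, while Bonchi, Gionis and Tassa [4] and Boldi et al. [3] reported results favorable to randomization. These comparisons are experimental and mainly concern adversaries who know degrees. A recent paper [18] still lists the usefulness of random perturbation as open. We know of no earlier bounds on the gap between optimal randomized and optimal deterministic anonymization against an adversary who knows the whole graph.

Distance from symmetry was introduced by Erdős and Rényi [6]. O'Donnell et al. [13] and Goldreich and Wigderson [7] study graphs in which every permutation that moves many vertices breaks many edges. Liu [12] measures the approximate symmetry of a network by the number of edges that a permutation breaks. Our examples separate the two viewpoints: a permutation without fixed points breaks one edge, but no nearby graph has an automorphism that moves many vertices.

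The closest mathematical work is Ioana's theorem that $\mathbb F_2\times\mathbb Z$ is not stable in permutations, even when points may be added [9]. In graph terms, it gives an approximate automorphism of a colored graph that is far from every automorphism of every nearby colored graph. For anonymization one must also exclude unrelated symmetries, and for a sharp bound one must control the number of broken edges. We borrow Ioana's plan of combining a rigid expander with an almost invariant set. Related rigidity arguments appear in Kun and Thom [11]. One component of our sparse construction is a replacement product [14] of a random Cayley graph [1] with a graph made rigid by expansion on pairs, a device from [7].

### 1.4 Challenges and Contributions

An approximate symmetry can often be repaired. Rotating a path by one step breaks one edge, and closing the path into a cycle makes the rotation exact. A separation must exclude every repair, including those that add dummy vertices or create an entirely different symmetry. A matching upper bound must extract exact symmetry from an arbitrary randomized procedure.

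Our contributions are the following.

(1) We characterize the optimal cost of randomized $k$-anonymity, within a factor of two, by distributions over approximate automorphisms.

(2) We construct graphs on which moving at most $k-1$ edges at random gives $k$-anonymity, while even 2-symmetry costs $\Omega(n^2)$ edits. The randomized release is isomorphic to the input, so it preserves every structural statistic. The lower bound applies to all three symmetry models.

(3) For $k=2$ we determine the worst-case cost of symmetry, up to absolute constants, in terms of the number of edges $m$, the maximum degree $\Delta\ge6$, and the randomized budget $d$. Some cases are shown below.

| Maximum degree | Expected random edits | Worst-case cost of 2-symmetry |
|---|---|---|
| unrestricted | 1 | $\Theta(m)$, which can be $\Theta(n^2)$ |
| $\log m$ | 1 | $\Theta(m)$ |
| constant $\ge6$ | 1 | $\Theta(m/\log\log m)$ |
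| constant $\ge6$ | $\log m$ | $\Theta(m)$ |

Section 2 defines the problem and states the results. Section 3 gives the characterization, Section 4 the constructions, and Section 5 the symmetrization algorithm. Section 6 concludes.

## 2. PRELIMINARIES AND PROBLEM DEFINITION

Graphs are finite and simple, and $\log$ has base 2. Let $G=(V,E)$ and $n=|V|$. For a finite set $W\supseteq V$, we regard $G$ as a graph on $W$ in which the *dummy vertices* $W\setminus V$ are isolated. The edit distance from $G$ to a graph $H$ on $W$ is $ED(G,H)=|E\,\triangle\,E(H)|$.

*Definition* 1 (ANONYMIZER). *An anonymizer for $G$ is a random graph $H$ on a finite set $W\supseteq V$. Its release is $\pi(H)$, where $\pi:W\to\{1,\dots,|W|\}$ is a uniformly random bijection independent of $H$. Its cost is $\mathbb E\,ED(G,H)$.*

*Definition* 2 (K-ANONYMITY). *An anonymizer is $k$-anonymous if*
$$\Pr[\mathcal A(\pi(H))=\pi(v)]\le 1/k$$
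*for every $v\in V$ and every guessing rule $\mathcal A$. The rule may be randomized, and may depend on $v$, on $G$ and on the distribution of $H$.*

*Definition* 3 (ANONYMIZATION COST). *$R_k(G)$ is the infimum of the costs of $k$-anonymous anonymizers for $G$. $S_k(G)$ is the minimum cost among those in which $H$ is a fixed graph.*

If $H$ is fixed, then given the release, $\pi$ is uniform among the isomorphisms from $H$ to the release. The best guess for $v$ therefore succeeds with probability $1/s$, where $s$ is the size of the orbit of $v$ under $\mathrm{Aut}(H)$. So $S_k(G)$ is the distance from $G$ to the nearest *$k$-symmetric* graph, meaning one in which every $v\in V$ has an orbit of size at least $k$. All $k$-isomorphic and $k$-automorphic graphs are $k$-symmetric. Deleting every edge shows that
$$R_k(G)\le S_k(G)\le |E|.$$

Our lower bounds hold in the following stronger form.

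*Definition* 4 (EXPOSED GRAPH). *$G$ is $\beta$-exposed if, for every graph $H$ with $ED(G,H)\le\beta$ and any number of dummy vertices, at least $0.9n$ vertices of $V$ are fixed by all automorphisms of $H$.*

These vertices are identified with certainty, and $S_k(G)>\beta$ for every $k\ge2$.

*Definition* 5 (DEFECT). *An injection $\tau:V\to W$ breaks an edge $e\in E$ if $\tau(e)\notin E$. Its defect $\|\tau\|$ is the number of edges it breaks. The defect of a permutation of $W$ is that of its restriction to $V$.*

For permutations we have $\|\sigma^{-1}\|=\|\sigma\|$, $\|\sigma\tau\|\le\|\sigma\|+\|\tau\|$ and $ED(G,\sigma(G))=2\|\sigma\|$. Section 3 shows that a permutation of defect $d$, all of whose cycles have length at least $k$, gives a $k$-anonymous anonymizer that moves at most $(k-1)d$ edges.

THEOREM 1 (DENSE NETWORKS). *There is a constant $c>0$ such that, for every sufficiently large $n\equiv2\pmod 4$, some $cn^2$-exposed graph on $n$ vertices has a permutation of defect 1 whose cycles all have length at least $n/5$.*

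For integers $m\ge2$, $\Delta\ge2$ and $d\ge1$, put
$$\lambda=\max\Big\{1,\ \log_\Delta\frac{\log m}{d}\Big\}.$$

THEOREM 2 (SPARSE NETWORKS). *There are constants $c>0$ and $m_0$ with the following property. For all integers $m\ge m_0$, $\Delta\ge6$ and $1\le d\le\log m$, there is a $(cm/\lambda)$-exposed graph with $\Theta(m)$ vertices, at most $m$ edges and maximum degree at most $\Delta$. It has a permutation of defect $d$ whose cycles all have length at least $\sqrt m$.*

THEOREM 3 (SYMMETRIZATION). *Let $m,\Delta\ge2$ and $d\ge1$ be integers. If $G$ has at most $m$ edges, maximum degree at most $\Delta$, and $R_2(G)\le d$, then $S_2(G)\le300m/\lambda$. Edge deletions and one isolated dummy vertex suffice.*

COROLLARY 1. *(a) For fixed $k\ge2$, the largest ratio $S_k(G)/R_k(G)$ among graphs with $S_k(G)>0$ is $\Theta(n^2)$ over graphs with at most $n$ vertices, and $\Theta(m)$ over graphs with at most $m$ edges.*

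*(b) For integers $m\ge m_0$, $\Delta\ge6$ and $d\ge1$, the largest value of $S_2(G)$ over graphs with at most $m$ edges, maximum degree at most $\Delta$ and $R_2(G)\le d$ is $\Theta(m/\lambda)$, with absolute constants.*

In particular, for any constant degree bound $\Delta\ge 6$, a randomized budget of $d$ forces $S_2(G)=o(m)$ exactly when $d=o(\log m)$. We derive the corollary at the end of Section 3.

## 3. K-SPREAD PERMUTATIONS

The following notion takes the place of symmetry for randomized publication.

*Definition* 6 (K-SPREAD). *A random permutation $\sigma$ of a finite set $W\supseteq V$ is $k$-spread if $\Pr[\sigma(v)=w]\le1/k$ for all $v\in V$ and $w\in W$.*

THEOREM 4 (SOUNDNESS). *If $\sigma$ is $k$-spread, then $H=\sigma^{-1}(G)$ is a $k$-anonymous anonymizer of cost $2\,\mathbb E\|\sigma\|$.*

PROOF. The bijection $\rho=\pi\sigma^{-1}$ is uniform and independent of $\sigma$. The release is $\rho(G)$, and $\pi(v)=\rho(\sigma(v))$. Even an adversary who is told $\rho$ must guess $\sigma(v)$, and so succeeds with probability at most $1/k$. □

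THEOREM 5 (NECESSITY). *If $G$ has a $k$-anonymous anonymizer of cost $d$, then it has a $k$-spread permutation with $\mathbb E\|\sigma\|\le d$.*

PROOF. Draw $(H,\pi)$. Then draw $(H',\pi')$ independently from the conditional distribution of $(H,\pi)$ given the release, and put $\sigma=\pi'^{-1}\pi$. Since $\sigma(H)=H'$,
$$2\|\sigma\|=ED(\sigma(G),G)\le ED(G,H)+ED(H',G).$$
Both terms on the right have expectation $d$. For each $w$, the pseudonym $\pi'(w)$ is a randomized guess computed from the release. Hence $\Pr[\sigma(v)=w]=\Pr[\pi'(w)=\pi(v)]\le1/k$. □

*Example 1.* Let $\sigma$ be a fixed permutation of defect $d$ whose cycles all have length at least $k$. For $j$ uniform in $\{0,\dots,k-1\}$, the power $\sigma^j$ is $k$-spread. The graph $\sigma^{-j}(G)$ is isomorphic to $G$, and arises from it by deleting at most $jd$ edges and adding equally many. Thus
$$R_k(G)\le(k-1)d.\tag{1}$$
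For $k=2$ and $d=1$, the publisher tosses one coin to decide whether to move one edge. □

PROOF OF COROLLARY 1. The lower bounds in (a) follow from Theorem 1 and (1), taking $n=\Theta(\sqrt m)$ for the second statement. For the upper bounds, suppose $S_k(G)>0$. Some non-isolated vertex $v$ then has an orbit of size less than $k$ in $G$. A $k$-spread permutation sends $v$ outside this orbit with probability at least $1/k$, and in that event it breaks an edge. Theorem 5 gives $R_k(G)\ge1/k$, so the ratio is at most $k|E|$.

Part (b) follows from Theorems 2 and 3 and from (1). For $d>\log m$, use Theorem 2 with $\lfloor\log m\rfloor$ in place of $d$. Both values give $\lambda=1$. □

## 4. NETWORKS FAR FROM SYMMETRY

Both constructions have a cyclic shift $\sigma$ of large order $N$, and all their approximate automorphisms are close to small powers of $\sigma$. Exact automorphisms are closed under squaring, while small nonzero powers are not. The next lemma turns this into a lower bound.

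LEMMA 1. *Let $\sigma$ be a permutation of $V$ and $N$ a positive integer. Suppose that*

*(a) $\sigma^t$ moves at least $n/5$ vertices whenever $N\nmid t$;*

*(b) every injection $\tau:V\to W$ with $\|\tau\|\le\beta$ agrees on at least $0.95n$ vertices with some $\sigma^t$, where $|t|<N/4$.*

*Then $G$ is $\beta$-exposed.*

PROOF. Let $ED(G,H)\le\beta$ and $\tau\in\mathrm{Aut}(H)$. If $\tau$ breaks $e\in E$, then either $e\in E\setminus E(H)$ or $\tau(e)\in E(H)\setminus E$. So $\|\tau\|\le\beta$, and (b) applies.

Among all pairs $(\tau,t)$ as in (b) with $\tau\in\mathrm{Aut}(H)$, choose one with $|t|$ largest. The automorphism $\tau^2$ agrees with $\sigma^{2t}$ on at least $0.9n$ vertices. It also agrees with some $\sigma^{t'}$, where $|t'|\le|t|$, on at least $0.95n$ vertices. Thus $\sigma^{2t-t'}$ moves at most $0.15n$ vertices, and (a) gives $N\mid 2t-t'$. Since $|2t-t'|<N$, we have $t'=2t$, which forces $t=0$.

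Every automorphism of $H$ therefore moves at most $0.05n$ vertices of $V$. A uniformly random automorphism moves each vertex of a nontrivial orbit with probability at least $1/2$. So at most $0.1n$ vertices of $V$ have nontrivial orbits. □

### 4.1 Dense Networks

Let $p$ be large, and put $N=p(p+1)$ and $n=4p+2$. The vertex set consists of two copies $A_0,A_1$ of $\mathbb Z_p$ and two copies $B_0,B_1$ of $\mathbb Z_{p+1}$. The permutation $\sigma$ adds 1 in each copy. There are three kinds of edges.

- Toss a fair coin for each element of $\mathbb Z_p$. A pair $x\in A_0$, $y\in A_1$ is *governed* by coin $y-x$, and is an edge if that coin shows heads.
- Join $B_0$ to $B_1$ in the same way, using $p+1$ new coins.
- For $0\le t<N/2$, join $t\bmod p\in A_1$ to $t\bmod(p+1)\in B_1$.

The first two kinds are invariant under $\sigma$. By the Chinese remainder theorem, $A_1\times B_1$ is a single orbit of $\sigma$, of length $N$, and the third kind fills one half of it consecutively. Hence $\|\sigma^t\|=|t|$ for $|t|\le N/2$.

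LEMMA 2. *Let $\gamma=10^{-3}$ and $\beta=\gamma^2p^2/50$. For large $p$, the coins can be fixed so that the following holds. Every injection $\tau$ with $\|\tau\|\le\beta$ sends all but a $\gamma$ fraction of the pairs in $A_0\times A_1$ to pairs governed by the same coin, and likewise for $B_0\times B_1$.*

The proof is a sampling argument, given in the Appendix.

PROOF OF THEOREM 1. Fix the coins as in Lemma 2. We check the conditions of Lemma 1. If $N\nmid t$, then $\sigma^t$ moves all of $A_0\cup A_1$ or all of $B_0\cup B_1$, which gives (a).

For (b), let $\|\tau\|\le\beta$. Define the *signature* of $v\in A_i$ to be $\tau(v)-v\in\mathbb Z_p$ if $\tau(v)\in A_i$, and to be "swap" if $\tau(v)\in A_{1-i}$. Otherwise $v$ has no signature. The two ends of a pair that keeps its coin have the same signature.

Some vertex of $A_0$ lies in at least $(1-\gamma)p$ such pairs, so at least $(1-\gamma)p$ vertices of $A_1$ share a signature $s$. A vertex of $A_0$ without signature $s$ lies in at least $(1-\gamma)p$ pairs that lose their coin, so there are at most $2\gamma p$ such vertices. Thus all but a $2\gamma$ fraction of each of $A_0,A_1$ has signature $s$. In the same way we obtain a signature $s'$ for $B_0,B_1$.

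There are no edges from $A_0$ to $B_0\cup B_1$, or from $B_0$ to $A_0\cup A_1$. If $s$ or $s'$ were "swap", then $\tau$ would break at least $N/2-4\gamma N>\beta$ edges between $A_1$ and $B_1$. So both are residues. Choose $t$ with $|t|\le N/2$, $t\equiv s\pmod p$ and $t\equiv s'\pmod{p+1}$. Then $\tau=\sigma^t$ on all but $2\gamma n$ vertices, and on all but $4\gamma N$ pairs of $A_1\times B_1$. Hence $|t|\le\beta+4\gamma N<N/4$.

By Lemma 1 the graph is $\beta$-exposed, and $\beta=\Omega(n^2)$. The cycles of $\sigma$ have length at least $p\ge n/5$. □

### 4.2 A Sparse Colored Network

With bounded degree, an orbit of edges cannot be much longer than the cycles through its endpoints. We therefore shorten the cycles gradually, over $L$ levels, until they are numerous enough to support an expander. We first build a directed graph with colored and weighted arcs, whose vertices we call *nodes*.

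Given $m,\Delta,d$ as in Theorem 2, let
$$q=\min\{\lfloor\Delta/2\rfloor-1,\ \lceil\log m\rceil\}\ge2,$$
and let $L$ be the least positive integer with $dq^L\ge8\log m$. Either $q\ge\log m$ or $q^3\ge\Delta$, and in both cases $L=O(\lambda)$. Also $q^L\le8q\log m$, so $(q(q+1))^L=(\log m)^{O(1)}$. Let $N\le m$ be a positive multiple of $(q(q+1))^L$, to be chosen later. All implied constants below are absolute.

**Top.** Let $Y_0=\{1,\dots,d\}$. The top nodes form $\mathbb Z_N\times Y_0$. The node $(x,y)$ carries a loop of color "mark" exactly when $0\le x<N/2$.

**Branches.** There is one branch for each $r\in\{q,q+1\}$, and the two branches share only the top. Within a branch, put $N_i=N/r^i$ and $Y_i=Y_0\times\{1,\dots,r\}^i$. Level $i$, for $0\le i\le L$, is $\mathbb Z_{N_i}\times Y_i$. It has $dN$ nodes, and level 0 is the top. Each node $(x,y)$ of level $i-1$ sends a *down arc* to each of the $r$ nodes $(x\bmod N_i,\,yj)$ of level $i$, where $1\le j\le r$. The down arcs of a branch have one color of their own, and weight $1/r$. All other arcs have weight 1.

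A *descent* is a directed path of $L$ down arcs of one color. It runs from the top to level $L$ and is determined by its endpoints. A uniformly random descent of a branch visits a uniform node on each level, and uses each down arc with probability $1/(rdN)$.

**Bottom.** Write level $L$ of a branch as $\mathbb Z_M\times Y$, and put $D=|Y|=dr^L\ge8\log m$. We use two kinds of expansion.

Kassabov [10] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap. The gap passes to every transitive action. So there are absolute constants $g$ and $\varepsilon>0$, and permutations $\alpha_1,\dots,\alpha_g$ of $Y$, such that
$$\big|\{(\omega,j):\omega\in S,\ \alpha_j\omega\notin S\}\big|\ge\varepsilon|S|\Big(1-\frac{|S|}{|\Omega|}\Big)\quad\text{for all }S\subseteq\Omega.\tag{2}$$
Here $\Omega$ may be either $Y$ or the set of ordered pairs of distinct elements of $Y$.

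Next, as in [1], choose offsets $a_y\in\mathbb Z_M$ such that $\frac1D\sum_y\cos(2\pi ja_y/M)\le\frac12$ for all $j\not\equiv0\pmod M$. By Hoeffding's inequality, uniformly random offsets fail with probability at most $(M-1)e^{-D/8}<1$. By Parseval's identity, a set $S\subseteq\mathbb Z_M$ of density $\mu$ then satisfies $\Pr_{x,y}[x\in S,\ x+a_y\notin S]\ge\mu(1-\mu)/2$. Summing over the level sets of any function $u$ on $\mathbb Z_M$ gives
$$\Pr_{x,y}[u(x)\ne u(x+a_y)]\ge\tfrac12\min_s\Pr_x[u(x)\ne s].\tag{3}$$

Add the *cloud arcs* $(x,y)\to(x,\alpha_jy)$, with a new color for each $j$, and the *offset arcs* $(x,y)\to(x+a_y,y)$, with one more color. The branches use different colors, so there are $K=2g+5$ colors in total.

Let $\sigma$ add 1 to the first coordinate of every node. It preserves all arcs except $d$ of the loops. Since $q$ and $q+1$ are coprime,
$$\operatorname{lcm}\big(N/q^L,\ N/(q+1)^L\big)=N.\tag{4}$$

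Let $f$ assign to each node either a node or the symbol $\bot$. An arc $v\to w$ is *kept* if $f(v)\to f(w)$ is an arc of the same color, and is *lost* otherwise.

LEMMA 3. *If the lost arcs have total weight at most $\eta dN$, then there is an integer $t$ with $|t|=O(\eta N)$ such that $f=\sigma^t$ on all but an $O(\eta)$ fraction of the nodes.*

PROOF. We may assume that $\eta$ is smaller than a suitable absolute constant, since otherwise $t=0$ works.

*The bottom.* Fix a branch and $x\in\mathbb Z_M$, and let $b_x$ count the lost cloud arcs in $\{x\}\times Y$. If $f(x,y)$ lies in the bottom of this branch, write it as $(\varphi(y),\psi(y))$. Otherwise put $\varphi(y)=\bot$. The second case occurs for at most $b_x$ values of $y$. If the arc $(x,y)\to(x,\alpha_jy)$ is kept, then
$$\varphi(\alpha_jy)=\varphi(y),\qquad\psi(\alpha_jy)=\alpha_j\psi(y).$$

Apply (2) to the set $S$ of pairs $(y,\psi(y))$ with $\psi(y)$ defined and different from $y$. We have $|S|\le D\le D(D-1)/2$, and every exit from $S$ corresponds to a lost arc. So $|S|\le2b_x/\varepsilon$. Summing (2) over the level sets of $\varphi$ shows that $\varphi$ is constant outside at most $b_x/\varepsilon$ points. Hence there is $u(x)\in\mathbb Z_M$ such that
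$$f(x,y)=(x+u(x),\,y)\tag{5}$$
for all but $O(b_x)$ values of $y$. (If the constant value is $\bot$, then $D=O(b_x)$ and any $u(x)$ will do.)

Since $\sum_xb_x\le\eta MD$, equation (5) fails on an $O(\eta)$ fraction of the bottom. If an offset arc is kept and both its ends satisfy (5), then $u(x+a_y)=u(x)$. By (3), $u$ takes one value $s_r$ outside an $O(\eta)$ fraction of $\mathbb Z_M$. So $f(x,y)=(x+s_r,y)$ on all but an $O(\eta)$ fraction of the bottom.

*The top.* A random descent uses a lost arc with probability at most $\eta$. Note that this bound does not depend on $L$. With probability $1-O(\eta)$, therefore, its image is a descent whose last node is the original last node shifted by $s_r$. If the original starts at $(x,y)$, this implies
$$f(x,y)=(x',y)\text{ is a top node, with }x'-x\equiv s_r\pmod{N/r^L}.$$
All but an $O(\eta)$ fraction of the top nodes satisfy this for both branches. By (4), $x'-x$ is the same residue $t$ modulo $N$ for all of them, and $t\equiv s_r\pmod{N/r^L}$ for both $r$. Take $|t|\le N/2$.

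*The other levels.* With probability $1-O(\eta)$, the images of a random descent under $f$ and under $\sigma^t$ are descents with the same endpoints, so they coincide. Thus $f=\sigma^t$ on all but an $O(\eta)$ fraction of every level.

*The size of $t$.* The map $\sigma^t$ sends exactly $d|t|$ marked nodes to unmarked ones. At each of them, either $f\ne\sigma^t$ or the loop is lost. So $d|t|=O(\eta dN)$. □

### 4.3 Removing the Colors

Let $z=10K+1$. The *gadget* is the graph on $\{0,1,\dots,z\}$ in which two positive integers are adjacent when they differ by 1 or 2, and 0 is adjacent to 2 and 4. It is connected, and each of its edges lies in a triangle.

The gadget has no nontrivial automorphism. Indeed, 4 is its only vertex of degree five, and 0 is the only neighbor of 4 of degree two. So 4 and 0 are fixed, then 2, and then 1 and 3 by their degrees. Each further vertex $i$ is the only remaining neighbor of $i-2$.

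The $2K$ vertices $6,11,\dots,z$ are *ports*, one in-port and one out-port for each color. Within the gadget they are at distance at least three from one another. We form the simple graph $G$ as follows.

- Replace each node by a copy of the gadget.
- For each arc $v\to w$ that is not a down arc, join the out-port of $v$ to the in-port of $w$ of that color.
- The down arcs split into complete bipartite blocks with $r$ tails and $r$ heads. For each block add one *hub* vertex. Join it to the out-ports of the tails and the in-ports of the heads of that color.

Every port has at most one edge besides its gadget edges, and hubs have degree at most $2(q+1)$. The maximum degree is therefore at most $\Delta$. The spacing of the ports ensures that only gadget edges lie in triangles. There are at most half as many hubs as nodes, and $z\ge71$, so hubs make up less than 1% of the vertices. The shift $\sigma$ extends naturally to $G$ and has defect $d$.

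LEMMA 4. *For every injection $\tau:V(G)\to W$ there is a map $f$ on the nodes whose lost arcs have total weight $O(\|\tau\|)$. Whenever $f(v)\ne\bot$, the map $\tau$ sends each vertex of the gadget of $v$ to the corresponding vertex of the gadget of $f(v)$.*

PROOF. Put $f(v)=\bot$ if an edge in the gadget of $v$ is broken. Otherwise the images of its edges lie in triangles, so they are gadget edges. By connectivity they lie in the gadget of one node, which we call $f(v)$. An edge-preserving injection between two copies of the gadget is an isomorphism, and hence is the natural one.

Let $v\to w$ be an arc with $f(v),f(w)\ne\bot$, and suppose that the one or two edges representing it are unbroken. If it is not a down arc, the appropriate ports of $f(v)$ and $f(w)$ are adjacent, so the arc is kept. If it is a down arc, these ports have a common neighbor. This neighbor must be a hub, so again the arc is kept.

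The arcs at any node have total weight $O(1)$. An edge outside the gadgets represents one arc of weight 1 or $r$ arcs of weight $1/r$. Each broken edge thus accounts for lost weight $O(1)$. □

PROOF OF THEOREM 2. The graph has $\Theta(LdN)$ vertices and edges. Since $Ld(q(q+1))^L=(\log m)^{O(1)}$, we can choose $N$ so that $LdN=\Theta(m)$ and there are at most $m$ edges. Every cycle of $\sigma$ then has length at least $N/(q+1)^L\ge\sqrt m$.

If $N\nmid t$, then by (4) one branch has $N/r^L\nmid t$. The power $\sigma^t$ moves every node of that branch and of the top, which is more than half of all nodes. This gives condition (a) of Lemma 1. Lemmas 3 and 4 give condition (b) with $\beta=c'dN$, for a small absolute constant $c'>0$. Finally, $dN=\Theta(m/L)=\Omega(m/\lambda)$. □

## 5. ALGORITHM

We now turn an arbitrary 2-anonymous anonymizer into a symmetric subgraph. Call a graph *safe* if each of its non-isolated vertices is moved by some automorphism. A vertex-disjoint union of safe graphs is safe, and a safe graph becomes 2-symmetric when one isolated dummy vertex is added.

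Algorithm 1 outlines the procedure. We will repeatedly use the fact that passing to the subgraph induced on a $\sigma$-invariant set does not increase the defect of $\sigma$.

**Algorithm 1 Symmetrization**

```
Input: A graph G, a 2-spread permutation, an integer L.
Output: A safe subgraph of G.
1. draw L permutations, and let Γ be the group they generate;
   delete the edges at vertices fixed by Γ;
2. set aside a Γ-invariant subgraph on the short orbits;    /* Lemma 5 */
3. on the rest, choose a short product w of the generators;
   delete the edges at vertices fixed by w;                 /* Lemma 6 */
4. set aside a w-invariant subgraph on the short cycles;    /* Lemma 5 */
5. cut the rest into two isomorphic subgraphs;              /* Lemma 7 */
6. return the union of the subgraphs from Lines 2, 4, 5;
```

### 5.1 Separating Short and Long Orbits

LEMMA 5. *Let $G$ have at most $m$ edges and maximum degree at most $\Delta$. Let $\Gamma$ be generated by permutations whose defects sum to at most $b$. For every $T>0$ and integer $L\ge1$, there are*

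- *a $\Gamma$-invariant vertex set $U$ whose orbits all have size at least $T$, and*
- *a $\Gamma$-invariant subgraph $G_0$ of $G-U$,*

*such that all but at most $m/L+bT\Delta^L$ edges of $G$ lie in $G_0$ or in $G[U]$.*

PROOF. Let $s(v)$ be the size of the orbit of $v$. Call an edge *full* if its whole orbit consists of edges. If $uv$ is full, every vertex in the orbit of $u$ has a neighbor in the orbit of $v$, so $s(u)\le\Delta s(v)$.

Consider the sets $U_j=\{v:s(v)\ge T\Delta^j\}$ for $0\le j<L$. By this inequality, a full edge crosses the boundary of at most one of them. Let $U$ be one that is crossed by at most $m/L$ full edges, and let $G_0$ consist of the full edges outside $U$.

The orbit of an edge that is not full contains an edge broken by a generator, so there are at most $b$ such orbits. If such an edge has an endpoint $v\notin U$, then every pair in its orbit meets the orbit of $v$. At most $\Delta s(v)\le T\Delta^L$ of these pairs are edges. This accounts for all the remaining omitted edges. □

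### 5.2 From Many Permutations to One

The next lemma is a standard estimate for the return probability of a random walk.

LEMMA 6. *Suppose that every orbit of the group generated by $\sigma_1,\dots,\sigma_L$ has size at least $L$. There is a random product $w$ of at most $2L^5$ factors $\sigma_i^{\pm1}$ such that $\Pr[w(v)=v]\le2/L$ for every $v$.*

PROOF. Multiply $\ell=2L^5$ independent factors. Each is the identity with probability $1/2$, and otherwise is uniform among the $2L$ symbols $\sigma_i^{\pm1}$. The transition matrix $P$ of one step is symmetric, with eigenvalues in $[0,1]$. The distribution $\nu=P^\ell\mathbf 1_v$ of $w(v)$ satisfies
$$\sum_{\{x,y\}}P(x,y)(\nu(x)-\nu(y))^2=\langle\nu,(I-P)\nu\rangle\le\max_{0\le\mu\le1}\mu^{2\ell}(1-\mu)\le\frac1{2\ell}.$$
Since $P(x,\sigma_ix)\ge1/(4L)$, we get $|\nu(x)-\nu(\sigma_ix)|\le1/L^2$. At least $L$ points lie within $L$ steps of $v$, and one of them has $\nu\le1/L$. Hence $\nu(v)\le2/L$. □

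### 5.3 From Long Cycles to Isomorphic Subgraphs

For a pair $e=\{x,y\}$ of integers, write $e+s=\{x+s,y+s\}$. The following lemma rests on Dirichlet's pigeonhole argument.

LEMMA 7. *Let $D\ge1$ and $L\ge2$ be integers. Let $G$ be a graph on a set of integers with at most $m$ edges. Suppose that $e+1$ is an edge for all but at most $D$ edges $e$. Deleting at most $3m/L+4DL^D$ edges leaves two vertex-disjoint isomorphic graphs and isolated vertices.*

PROOF. The edges split into at most $D$ maximal *runs* $e,e+1,\dots,e+i$. So their endpoints have at most $D$ distinct differences $a_1,\dots,a_D$.

Choose a prime $Q$ with $L^D<Q\le2L^D$. Two of the $Q$ points $(ja_i/Q\bmod1)_{i\le D}$, for $j\in\mathbb Z_Q$, lie in the same box of side $1/L$. Subtracting them gives $j\not\equiv0\pmod Q$ and integers $\delta_i$ with
$$ja_i\equiv\delta_i\pmod Q,\qquad|\delta_i|<Q/L.$$

Put $h=(Q-1)/2$, and choose $0<s<Q$ with $js\equiv h\pmod Q$. For a uniform $\theta\in\mathbb Z_Q$, let $A$ be the set of integers $x$ with $(jx+\theta)\bmod Q\in[0,h)$. Then $A+s$ corresponds to $[h,2h)$ and is disjoint from $A$.

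An edge with difference $a_i$ lies inside $A$ for at least $h-|\delta_i|$ values of $\theta$, and the same holds for $A+s$. It lies inside neither with probability at most $(1+2|\delta_i|)/Q\le3/L$. Fix $\theta$ so that at most $3m/L$ edges lie inside neither.

Let $F$ be the set of edges $e\subseteq A$ for which $e+s$ is an edge, and keep $F\cup(F+s)$. An edge inside $A$ that is not kept is among the last $s$ of its run. An edge inside $A+s$ that is not kept is among the first $s$ of its run. These number at most $2Ds\le4DL^D$. □

### 5.4 Analysis

PROOF OF THEOREM 3. If $\lambda<18$, delete all edges. Otherwise put $L=\lfloor\lambda/9\rfloor\ge2$, so that
$$d\Delta^{9L}\le\log m.\tag{6}$$
Since $R_2(G)<2d$, Theorem 5 gives a 2-spread permutation with expected defect at most $2d$. We count the edges deleted by each line of Algorithm 1.

*Line 1.* The defects of $L$ independent samples have expected sum at most $2dL$. The expected number of edges with an endpoint fixed by all the samples is at most $2m\,2^{-L}\le m/L$. By Markov's inequality, we can fix samples whose defects sum to at most $6dL$ and for which at most $3m/L$ edges are deleted.

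*Line 2.* Apply Lemma 5 with $T=L$. This deletes at most $m/L+6dL^2\Delta^L$ edges. The invariant subgraph is safe, because the vertices fixed by $\Gamma$ are now isolated. What remains is induced on an invariant set whose orbits have size at least $L$.

*Line 3.* By Lemma 6, we can fix a permutation $w$ of this set such that at most $4m/L$ edges meet its fixed points. Its defect is at most $b=12dL^6$. Delete those edges.

*Line 4.* Apply Lemma 5 to the group generated by $w$, with $T=m/(bL\Delta^L)$. This deletes at most $2m/L$ edges, and the invariant subgraph is again safe. On the remaining graph $G'$, the permutation $w$ has defect at most $b$ and cycles of length at least $T$.

*Line 5.* Ignore the cycles that consist only of isolated vertices of $G'$. At most $2m/T$ cycles contain no isolated vertex. Every other cycle contains a non-isolated vertex $x$ with $w(x)$ isolated. Such an $x$ is an endpoint of a broken edge, so there are at most $2b$ of these cycles.

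Number the vertices cycle by cycle, so that $w(x)=x+1$ except at the last vertex of each cycle. If $e$ is an edge and $e+1$ is not, then $e$ is broken by $w$ or contains a last vertex. The number of such edges is at most
$$b+\Delta(2m/T+2b)\le5bL\Delta^{L+1}=60dL^7\Delta^{L+1}=:D.$$
Lemma 7 makes $G'$ safe by deleting at most $3m/L+4DL^D$ edges.

*The total.* The three safe graphs are vertex-disjoint, and we have deleted at most $13m/L+5DL^D$ edges. From $120\le\Delta^7$, $L\le\Delta^{L-1}$ and (6),
$$\log(5DL^{D+1})\le2DL=120dL^8\Delta^{L+1}\le d\Delta^{9L}\le\log m.$$
So $5DL^D\le m/L$, and the total is at most $14m/L\le300m/\lambda$. No edge was added, so all dummy vertices are still isolated, and one of them suffices. □

## 6. CONCLUSIONS

Against an adversary who knows the whole network, the cost of preventing re-identification is governed by distributions over approximate automorphisms. Requiring exact symmetry, as $k$-isomorphism, $k$-automorphism and $k$-symmetry do, can raise this cost from a constant to $\Theta(n^2)$. Bounding the degree helps only slightly: one expected random edit can still do the work of $\Theta(m/\log\log m)$ deterministic ones.

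These are worst-case results on constructed graphs, and we make no claim about the gap on real networks. Theorem 3 also produces orbits of size two only. For $k\ge3$ our lower bounds apply to $S_k$, and they have the optimal order when $\lambda$ is bounded. Whether $R_k(G)\le d$ implies $S_k(G)=O_k(m/\lambda)$ in general remains open.

## 8. APPENDIX

PROOF OF LEMMA 2. We treat $A_0\times A_1$. The argument for $B_0\times B_1$ is the same, with $p+1$ in place of $p$.

Put $\ell=\lceil\log^2p\rceil$. A *pattern* consists of vertices $x_1,\dots,x_\ell\in A_0$ and $y_1,\dots,y_\ell\in A_1$, together with proposed images $\bar x_i,\bar y_j\in V\cup\{*\}$. The symbol $*$ stands for any dummy vertex, and a pair containing it is a non-edge governed by no coin. We call $\{x_i,y_j\}$ a source pair and $\{\bar x_i,\bar y_j\}$ its image.

A pattern is *generic* if the coin of each source pair governs no other source pair and no image of another source pair. Let $J$ be the set of indices $(i,j)$ whose image is not governed by the coin of the source. An index is a *mismatch* if exactly one of its source and image is an edge. Genericity and $J$ do not depend on the outcomes of the coins.

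Fix a generic pattern with $|J|\ge\gamma\ell^2/2$, and condition on all coins except the $\ell^2$ source coins. This determines which images indexed by $J$ are edges. The indices in $J$ are then mismatches independently, each with probability $1/2$. By Hoeffding's inequality, there are fewer than $|J|/4$ mismatches with probability at most $e^{-\gamma\ell^2/16}$. There are at most $(n+1)^{4\ell}$ patterns. So, with probability $1-o(1)$,

$(\star)$ every generic pattern with $|J|\ge\gamma\ell^2/2$ has at least $\gamma\ell^2/8$ mismatches.

Fix coins for which $(\star)$ and its analogue for $B_0\times B_1$ both hold.

Suppose that an injection $\tau$ fails to preserve the coin of more than $\gamma p^2$ pairs of $A_0\times A_1$. Choose the $x_i$ and $y_j$ independently and uniformly, and take their images under $\tau$. For $(i,j)\ne(i',j')$, the difference $y_{j'}-x_{i'}$ is uniform and independent of $(x_i,y_j)$. The pattern is therefore generic with probability at least $1-2\ell^4/p$. Since $\mathbb E|J|>\gamma\ell^2$ and $|J|\le\ell^2$, we have $|J|\ge\gamma\ell^2/2$ with probability at least $\gamma/2$.

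For large $p$, both events hold with probability at least $\gamma/3$. By $(\star)$, the expected number of mismatches is at least $\gamma^2\ell^2/24$. Thus $\tau$ changes the adjacency of at least $\gamma^2p^2/24$ pairs.

On the other hand, $\tau$ is injective on pairs and sends $|E|-\|\tau\|$ edges to edges, so it sends at most $\|\tau\|$ non-edges to edges. It therefore changes the adjacency of at most $2\|\tau\|$ pairs. Hence $\|\tau\|\ge\gamma^2p^2/48>\beta$. □
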